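# One Hidden Neuron per Clause: Optimality and Rigidity of the Connectionist Translation of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The C-IL²P system of Garcez and Zaverucha translates a logic program into a network with a single hidden layer, using one hidden neuron per clause and one input connection per body literal. We show that both counts are asymptotically optimal, with leading constant 1, even when clauses far outnumber atoms. For an absolute constant $c>0$, infinitely many $r$, and every $q$ with $r\le q\le 2^{r^c}$, we give an explicit definite program with one head and $q$ bodies of length $k=r^{8/9}$ over $r$ atoms. Every single hidden layer network computing it needs $(1-o(1))q$ hidden neurons and $(1-o(1))qk$ connections, under the following conditions. The hidden neurons are semi-linear, threshold or rectified linear, with activations in $[-1,1]$ and otherwise arbitrary real input weights. The output weights have magnitude at most $2^{r^c}$, and the output margin is at least $2^{-r^c}$. Under the same conditions, a network with $(1+o(1))q$ hidden neurons must resemble the translation: almost every clause has its own neuron, whose $k$ largest weights give the body of the clause up to $o(k)$ atoms.

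**Keywords:** neural-symbolic integration, logic programming, lower bounds, threshold circuits, rule extraction

## 1. Introduction

A neural-symbolic system has to decide where in a network each rule is stored. The usual choice is local: every rule receives a neuron. This keeps the network readable, but it looks wasteful. A clause over $r$ atoms is described by $O(r)$ bits, whereas a neuron has $r$ real weights, so a distributed representation might be much smaller.

In [1], Garcez and Zaverucha showed that the operator $T_{\mathcal P}$ of any propositional general logic program $\mathcal P$ with $q$ clauses is computed by a network with one hidden layer of $q$ semi-linear neurons. Their algorithm builds on the threshold networks of Hölldobler and Kalinke [2] and on Towell and Shavlik's KBANN [3]. Remark 1 of [1] calls the resulting parallel model optimal, by comparison with sequential evaluation of the program. It does not address whether a smaller network computes the same operator.

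Two lines of work make the question pressing. Rule extraction methods that inspect neurons one at a time [4, 5] work best when individual neurons stand for rules. On the other hand, Hänni et al. [6] and Adler and Shavit [7] have shown that many conjunctions can share few neurons, provided that few inputs are true at once.

The best previous lower bound we know for $q\ge r$ follows from counting. Give each clause its own address on $\lceil\log_2 q\rceil$ atoms and an arbitrary subset of the other atoms. Such programs shatter $q(r-\lceil\log_2 q\rceil)$ interpretations. Networks with $N$ hidden neurons have VC dimension $O(Nr\log Nr)$, both for threshold neurons [8] and for semi-linear neurons on Boolean inputs [9]. Hence some program needs $\Omega(q/\log q)$ neurons when $r\le q\le2^{r/2}$. This argument allows arbitrary weights. However, it loses a logarithmic factor, names no program, and says nothing about what the neurons do.

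Circuit complexity supplies explicit bounds of other kinds. The method of Hajnal et al. [10] bounds the total output weight, and so gives nothing here once a single weight may exceed $q$. Forster et al. [11] allow arbitrary output weights, but restrict the input weights. Kane and Williams [12] allow both to be arbitrary and obtain about $r^{3/2}$ threshold gates. Recent gate, weight and wire bounds for sigmoid networks are given in [13].

We prove a lower bound of $(1-o(1))q$ neurons and $(1-o(1))qk$ connections for explicit programs with $q$ bodies of length $k$. The input weights are unrestricted. The number of clauses, the output weights and the inverse of the output margin may each be as large as $2^{r^{1/225}}$. The bound follows from a structure theorem: in any such network that is not much larger than the translation, almost every body appears among the largest weights of neurons devoted to that clause alone.

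The proof ends with the sign alternation argument of Minsky and Papert's one-in-a-box theorem [14]. It also uses the designs of Nisan and Wigderson [15] and, as in [12], a random restriction analysed by the Littlewood–Offord lemma [16]. The main new step is Lemma 7, which shows that a neuron can interact strongly with only a few groups of clauses, whatever its weights. Adding frequencies together, as we do there, goes back to Halász [17].

In Section 2, we define the programs and the networks. In Section 3, we study a single hidden neuron under random interpretations. In Section 4, we prove the structure theorem and the lower bounds, and show that two of the hypotheses cannot be dropped. In Section 5, we discuss what remains open.

## 2. From Neural Networks to Clauses

Throughout, $s$ is an integer larger than a suitable absolute constant, and
$$r=s^{225},\qquad k=s^{200},\qquad t=s^{180}.$$
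We have not tried to optimize the exponents. All clauses have the same head $A$, and their bodies consist of positive literals taken from $r$ other atoms. We identify a clause with its body.

**Definition 1.** A *design program* is a set $\mathcal P$ of $q$ such clauses, with $r\le q\le 2^s$, in which every body has $k$ atoms and any two bodies share at most $s^{176}$ atoms.

**Example 2.** Let $s$ be a power of two and let $\mathbb F$ be the field with $s^{25}$ elements. Take as atoms the triples in $\mathbb F\times\mathbb F\times\{1,\dots,s^{175}\}$. To a polynomial $\pi$ of degree less than $s$, associate the body consisting of all triples $(x,\pi(x),n)$. Two such polynomials agree at fewer than $s$ points, so any $q$ of them give a design program.

We describe an interpretation by its set $X$ of *false* atoms. Thus $T_{\mathcal P}$ makes $A$ true exactly when some body is disjoint from $X$. As in [1], true and false are presented to the network as $1$ and $-1$. The input potential of a hidden neuron therefore has the form
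$$\ell(X)=b+\sum_{e\in X}w_e ,$$
where $w_e$ is $-2$ times the weight of the connection from atom $e$. Its activation is $a(X)=\varphi(\ell(X))$, where $\varphi$ is one of the following:

- the bipolar semi-linear function $h(x)=2/(1+e^{-x})-1$;
- the threshold function, equal to $1$ for $x>0$ and to $-1$ otherwise;
- the rectifier $\max(0,x)$, in which case we require $a(X)\le1$ for all $X$.

The three kinds may be mixed. The steepness parameter of [1] is absorbed into the weights. The output neuron has potential $F(X)=\sum_j c_ja_j(X)-\theta$.

**Definition 3.** A network is *admissible* for $\mathcal P$ if $|c_j|\le2^s$ for all $j$ and, for some $A_{\min}\ge 2^{-s}$, we have $h(F(X))\ge A_{\min}$ whenever $T_{\mathcal P}$ makes $A$ true and $h(F(X))\le-A_{\min}$ otherwise.

The translation of [1], with $A_{\min}=q/(q+1)$ and weights $W=2\ln(2q+1)$, is admissible. It has $q$ hidden neurons and $qk$ nonzero input connections. Definition 3 asks for correctness only on inputs $\pm1$, which is less than that translation provides.

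**Notation:** The *list* of a hidden neuron consists of the atoms with $w_e\ne0$, in order of decreasing $|w_e|$, with ties broken in any fixed way. The neuron is *wide* if its list has more than $s^{194}$ entries. We write $V^c$ for the complement of a set $V$ of atoms.

**Definition 4.** A wide neuron $j$ is *attached* to a clause $C$ if more than $2t/3$ of the first $t$ entries of its list belong to $C$. Its *field* $\Phi_j$ is then the longest initial segment of its list that has at most $t$ atoms outside $C$. A clause is *covered* if all but at most $k/s$ of its atoms lie in fields of neurons attached to it.

Two bodies share fewer than $t/3$ atoms, so a neuron is attached to at most one clause.

## 3. Hidden Neurons under Random Interpretations

In this section we fix one hidden neuron. We give two conditions under which its expected activation is very close to a polynomial of low degree.

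We start with a standard expansion (see [18] for the integer weights, and [19] for a related use of modular arithmetic).

**Lemma 5.** *Let $R=r\cdot r!$ and $Q=2R+1$. There are integers $v_e$, with $v_e=0$ whenever $w_e=0$, and complex numbers $g_\omega$ such that, for all $X$,*
$$a(X)=\sum_{\omega=-R}^{R}g_\omega\prod_{e\in X}\exp(2\pi i\,\omega v_e/Q).\tag{1}$$
*Moreover, $|g_\omega|\le1/|\omega|$ for $\omega\neq0$, and $\sum_\omega|g_\omega|\le r^2$.*

**Proof:** For each $d\in\{-1,0,1\}^r$, impose $d\cdot v\ge1$ if $d\cdot w>0$, and $d\cdot v=0$ if $d\cdot w=0$. A multiple of $w$ satisfies these constraints. The feasible polyhedron contains no line, so it has a vertex. Clearing denominators by Cramer's rule gives an integer solution with $|v_e|\le r!$.

The vectors $v$ and $w$ order the sets $X$ in the same way. Hence $a(X)=G(\sum_{e\in X}v_e)$ for a nondecreasing function $G:\{-R,\dots,R\}\to[-1,1]$. Let $g_\omega$ be the Fourier coefficients of $G$ modulo $Q$. The cyclic variation of $G$ is at most 4, so
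$$|g_\omega|\,|1-\exp(2\pi i\omega/Q)|\le4/Q .$$
The second factor is at least $4|\omega|/Q$, which gives $|g_\omega|\le1/|\omega|$. Since $|g_0|\le1$, the sum of the moduli is at most $3+2\ln R\le r^2$. □

For an integer $\omega$ and a set $V$ of atoms, put
$$\|\omega\|_V=\sum_{e\in V}\operatorname{dist}(\omega v_e/Q,\ \mathbb Z).$$
This quantity is even and subadditive in $\omega$, and each atom contributes at most $1/2$. The troublesome frequencies are those concentrated on $V$.

**Definition 6.** Let $B_V$ be the set of integers $\omega$ with $\|\omega\|_V>s^{194}$ and $\|\omega\|_{V^c}\le s^{191}$. The neuron *resonates* with $V$ if, for some integer $M\ge1$,
$$|B_V\cap[-M,M]|\ge2^{-s^2}M .$$

If the neuron is not wide, then $B_V$ is empty, and it resonates with no set.

**Lemma 7.** *In a family of sets of atoms whose pairwise intersections have size at most $s^{178}$, the neuron resonates with at most $2s^2$ members.*

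**Proof:** Put $L=2s^2$, and suppose that the neuron resonates with $V_0,\dots,V_L$. Choose a witnessing integer for each set, and number the sets so that the witness $M$ for $V_0$ is the largest. Let $B=B_{V_0}\cap[-M,M]$. For $1\le l\le L$, choose $\omega_l\in B_{V_l}\cap[-M,M]$.

We claim that the $2^L$ translates
$$B+\sum_{l\in I}\omega_l,\qquad I\subseteq\{1,\dots,L\},$$
are pairwise disjoint. Otherwise, some $\omega_m$ is a signed sum of two elements of $B$ and at most $L-1$ of the other $\omega_l$. Let $E=V_m\setminus\bigcup_{l\ne m}V_l$, where the union includes $V_0$. At most $Ls^{178}$ atoms have been removed from $V_m$, so
$$\|\omega_m\|_E>s^{194}-s^{180}.$$
Each term of the signed sum belongs to some $B_{V_l}$ with $E\subseteq V_l^c$. Subadditivity then gives
$$\|\omega_m\|_E\le(L+1)s^{191}\le3s^{193},$$
a contradiction. This proves the claim.

All the translates lie in $[-(L+1)M,(L+1)M]$. Therefore $2^{L}2^{-s^2}M\le2(L+1)M+1$. This implies $2^{s^2}\le4s^2+3$, which is false. □

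We now introduce random interpretations that depend on a parameter $u\in U=\{1,\dots,2s+1\}$.

**Definition 8.** A *probe* of a set $V$ consists of pairwise disjoint sets of atoms $S$, $D$ and $Y$, together with real polynomials $p_e(u)$ of degree at most 2 for $e\in S$. We require that $S\subseteq V$, $D\subseteq V^c$, $|V^c\setminus D|\le4s^{190}$, and that for all $u\in U$,
$$0\le p_e(u)\le8s^{-195},\qquad\sum_{e\in S}p_e(u)\le4s^5.\tag{2}$$
The random set $Z_u\subseteq S\cup D$ contains each $e\in S$ with probability $p_e(u)$ and each $e\in D$ with probability $\sigma=s^{-155}$, all independently. We put $X_u=Y\cup Z_u$.

A neuron is *tame* under the probe if some real polynomial of degree at most $2s-2$ is within $2^{-5s}$ of $\mathbb E\,a(X_u)$ at every $u\in U$.

Intuitively, $S$ carries a signal, $D$ carries noise, and $Y$ is a fixed context.

**Lemma 9.** *If the neuron does not resonate with $V$, then it is tame under every probe of $V$.*

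**Proof:** For a given $\omega$, write $\delta_e=\exp(2\pi i\omega v_e/Q)-1$ and $d_e=\operatorname{dist}(\omega v_e/Q,\mathbb Z)$. Then $4d_e\le|\delta_e|\le2\pi d_e$. By Eq. (1) and independence,
$$\mathbb E\,a(X_u)=\sum_\omega g_\omega\prod_{e\in Y}(1+\delta_e)\prod_{e\in D}(1+\sigma\delta_e)\prod_{e\in S}(1+p_e(u)\delta_e).\tag{3}$$
Every factor in these products has modulus at most 1, and only the last product depends on $u$. We divide the frequencies into three classes.

(i) Suppose that $\|\omega\|_{V^c}>s^{191}$. Then $\|\omega\|_D\ge s^{191}/2$, so $\sum_{e\in D}d_e^2\ge s^{382}/(4r)$ by Cauchy–Schwarz. Since $|1+\sigma\delta_e|^2=1-\sigma(1-\sigma)|\delta_e|^2$, the product over $D$ has modulus at most
$$\exp\Big(-4\sigma\sum_{e\in D}d_e^2\Big)\le\exp(-s^2).$$
These frequencies contribute at most $r^2\exp(-s^2)$ in total.

(ii) Suppose that $\omega\in B_V$, so that $\omega\ne0$. Because the neuron does not resonate with $V$, the frequencies of this class with $M/2<|\omega|\le M$ contribute at most $2\cdot2^{-s^2}$. Summing over $M=1,2,4,\dots$ up to $2R$ gives at most $r^22^{-s^2}$.

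(iii) Every remaining frequency has $\|\omega\|_V\le s^{194}$. By Eq. (2),
$$\sum_{e\in S}p_e(u)|\delta_e|\le16\pi/s\le1.$$
Expand the product over $S$. The terms involving exactly $n$ atoms have total modulus at most $1/n!$. Deleting the terms with $n\ge s$ changes the product by at most $2/s!$ and leaves a polynomial in $u$ of degree at most $2s-2$.

Now discard classes (i) and (ii) in Eq. (3), truncate class (iii), and take real parts. The error is at most
$$r^2\big(\exp(-s^2)+2^{-s^2}+2/s!\big)\le2^{-5s}.\qquad\square$$

Resonant neurons will be handled by choosing the context $Y$. The next lemma is the only place where we use more about the activation function than its monotonicity and boundedness.

**Lemma 10.** *Given a probe, suppose that $|w_e|\le\tau$ for all $e\in S\cup D$. If $\tau=0$ or $|\ell(Y)|>2s^{71}\tau$, then the neuron is tame.*

**Proof:** If $\tau=0$, the activation is constant, so let $\tau>0$. We have $\mathbb E|Z_u|\le2s^{70}$ and $\Pr[|Z_u|\ge n]\le(\mathbb E|Z_u|)^n/n!$. Hence $|Z_u|<s^{71}$ outside an event of probability at most $\exp(-s^2)$. Outside that event, $\ell(X_u)$ has the sign of $\ell(Y)$ and magnitude greater than $s^{71}\tau$.

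Outside the event, a threshold neuron is therefore constant, and so is a rectifier with $\ell(Y)<0$. A semi-linear neuron with $\tau>s^{-7}$ is within $2\exp(-s^{64})$ of a constant. All of these are tame.

For a rectifier with $\ell(Y)>0$, we have $\ell(Y)=a(Y)\le1$. Thus $\tau\le1$, and $|\ell(X_u)|\le r+1$ always. It follows that $\mathbb E\,a(X_u)$ is within $(r+1)\exp(-s^2)$ of $\mathbb E\,\ell(X_u)$, which has degree at most 2 in $u$.

It remains to treat a semi-linear neuron with $\tau\le s^{-7}$. The function $h(z)=\tanh(z/2)$ is analytic and bounded by 1 on the strip $|\operatorname{Im}z|\le\pi/2$. Cauchy's estimate gives $|h^{(n)}|\le n!$ on the real line. Condition on $Z_u\cap D$, and put $y=\ell(Y\cup(Z_u\cap D))$. The conditional expectation of the activation is
$$\sum_{E\subseteq S}\Delta_E\prod_{e\in E}p_e(u),$$
where $\Delta_E$ is the iterated finite difference of $h$ at $y$ with steps $w_e$, $e\in E$. We have $|\Delta_E|\le|E|!\,\tau^{|E|}$. By Eq. (2), the terms with $|E|=n$ have total modulus at most $(4s^5\tau)^n\le s^{-n}$. Deleting those with $n\ge s$ costs at most $2s^{-s}$ and leaves a polynomial of degree at most $2s-2$. Finally, average over $Z_u\cap D$, whose distribution does not depend on $u$. □

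## 4. Optimality and Rigidity of the Translation

Suppose that many clauses are uncovered. We shall find $s$ of them with which few neurons resonate, and build a probe under which every neuron is tame. The expected output potential is then close to a polynomial of low degree, although the program forces it to change sign too often.

**Theorem 11.** *Let $\mathcal P$ be a design program with $q$ clauses. Let $\mathcal N$ be an admissible network for $\mathcal P$ with at most $4^s$ hidden neurons, of which at most $s^6q$ are wide. Then all but at most $q/s$ clauses are covered.*

**Proof:** Assume that more than $q/s$ clauses are uncovered.

*Step 1: choosing a group of clauses.* For each wide neuron $j$, let $R_j$ consist of the first $t$ entries of its list, together with $\Phi_j\setminus C$ if $j$ is attached to a clause $C$. Then $|R_j|\le2t$. Let $K_j$ be the set of clauses having at least $t/(10s)$ atoms in $R_j$. If $j$ is attached to $C$, then $C\in K_j$.

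We have $|K_j|<40s$. Indeed, $40s$ such clauses would together contain at least $4t-800s^{178}>2t$ atoms of $R_j$.

Say that two clauses *conflict* if they belong to a common $K_j$. There are at most $800s^8q$ conflicting pairs. Hence at most $1600q/s^2\le q/(4s)$ clauses conflict with more than $s^{10}$ others. After discarding these, at least $3q/(4s)$ uncovered clauses remain.

Among any $s(s^{10}+1)$ of the remaining clauses, we can greedily select a group of $s$ with no conflicts. Since $s(s^{10}+1)\le q/(4s)$, repeating the selection gives at least $q/(2s^2)$ disjoint groups.

For each group, form the union of its bodies. Two such unions share at most $s^2\cdot s^{176}$ atoms, so Lemma 7 applies. Only wide neurons resonate. By averaging, there is a group $\{C_1,\dots,C_s\}$, with union $V$, for which the set $J$ of neurons resonating with $V$ satisfies
$$|J|\le\frac{s^6q\cdot2s^2}{q/(2s^2)}=4s^{10}.\tag{4}$$

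*Step 2: setting aside the large weights.* For $j\in J$, let $H_j=\Phi_j$ if $j$ is attached to one of $C_1,\dots,C_s$. Otherwise, let $H_j$ consist of the first $t$ entries of its list. Let $\tau_j$ be the largest value of $|w_e|$ for neuron $j$ outside $H_j$. Its values of $|w_e|$ inside $H_j$ are all at least $\tau_j$.

In both cases $|H_j\setminus V|\le t$. We claim that
$$\tau_j>0\quad\Longrightarrow\quad|H_j\setminus V|\ge t/5.\tag{5}$$

First suppose that $j$ is attached to $C_i$ and $\tau_j>0$. The field is not the whole list, so it has exactly $t$ atoms outside $C_i$. Since $C_i\in K_j$, no other clause of the group belongs to $K_j$. Those other clauses together contain at most $t/10$ of these $t$ atoms.

Now suppose that $j$ is attached to no clause of the group. At most one clause of the group belongs to $K_j$, and it contains at most $2t/3$ atoms of $H_j$. The others together contain at most $t/10$. At least $7t/30$ atoms remain, which proves Eq. (5).

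Put $H=\bigcup_{j\in J}H_j$. By Eq. (4), $|H\setminus V|\le4s^{190}$.

*Step 3: choosing the context.* We use Erdős's form of the Littlewood–Offord lemma [16]: if $n$ real numbers have magnitude at least $\tau>0$, then the sum of a uniformly random subset of them lies in any given half-open interval of length $\tau$ with probability at most $2^{-n}\binom{n}{\lfloor n/2\rfloor}\le n^{-1/2}$.

Let $Y$ be a uniformly random subset of $H\setminus V$. Take $j\in J$ with $\tau_j>0$, and condition on $Y\setminus H_j$. By Eq. (5),
$$\Pr\big[\,|\ell_j(Y)|\le2s^{71}\tau_j\,\big]\le(4s^{71}+1)\sqrt{5/t}\le12s^{-19}.$$
By Eq. (4) and a union bound, we may fix $Y$ so that
$$|\ell_j(Y)|>2s^{71}\tau_j\quad\text{for every }j\in J\text{ with }\tau_j>0.\tag{6}$$

*Step 4: completing the probe.* Let $S_i$ consist of the atoms of $C_i$ that belong neither to $H$ nor to another clause of the group. Since $C_i$ is uncovered, more than $s^{199}$ of its atoms lie outside the fields of the neurons attached to it. Removing the other clauses of the group costs at most $s^{177}$ atoms. After that, each $j\in J$ not attached to $C_i$ removes at most $t$ more. Hence
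$$|S_i|\ge s^{199}-s^{177}-4s^{190}\ge s^{199}/2 .$$

The sets $S_i$ are pairwise disjoint. Put $S=\bigcup_iS_i$ and $D=(V\cup H)^c$, and define
$$p_e(u)=\frac{s^2(u-2i)^2}{|S_i|}\qquad(e\in S_i).$$
Since $|u-2i|<2s$ on $U$, Eq. (2) holds. Also $V^c\setminus D=H\setminus V$. We have therefore defined a probe of $V$.

Neurons outside $J$ are tame by Lemma 9. Neurons in $J$ are tame by Lemma 10 and Eq. (6), because $S\cup D$ is disjoint from $H$. Since $\sum_j|c_j|\le8^s$, there is a real polynomial $P$ of degree at most $2s-2$ such that
$$|\mathbb E\,F(X_u)-P(u)|\le8^s2^{-5s}=4^{-s}\qquad(u\in U).\tag{7}$$

*Step 5: counting sign changes.* Since $|h(x)|\le|x|/2$, admissibility gives $F\ge2^{1-s}$ when $A$ is made true and $F\le-2^{1-s}$ otherwise. As $F$ takes both signs, $|\theta|\le8^s$, and so $|F|\le2\cdot8^s$.

If $u=2i$ is even, then $X_u$ is always disjoint from $C_i$. Therefore $\mathbb E\,F(X_u)\ge2^{1-s}$.

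If $u$ is odd, then $X_u$ misses any given $S_i$ with probability at most $\exp(-s^2)$. A clause outside the group has at least $k-s^{177}-4s^{190}\ge k/2$ atoms in $D$, so $X_u$ misses it with probability at most $\exp(-\sigma k/2)\le\exp(-s^2)$. Thus $A$ is made true with probability at most $2^s\exp(-s^2)$, and $\mathbb E\,F(X_u)\le-2^{-s}$.

By Eq. (7), $P$ strictly alternates in sign at $1,2,\dots,2s+1$. It is therefore a nonzero polynomial with at least $2s$ roots, which contradicts its degree. □

**Corollary 12.** *Every admissible network for a design program has at least $(1-1/s)q$ hidden neurons and at least $(1-2/s)qk$ nonzero input connections.*

**Proof:** For the first bound, we may assume that there are at most $q$ hidden neurons, so that Theorem 11 applies. Every covered clause has an attached neuron, and no neuron is attached to two clauses.

For the second bound, we may assume that there are at most $qk$ nonzero input connections. Absorb the neurons with empty lists into the output threshold. At most $qk\le4^s$ neurons remain, and at most $qk/s^{194}=s^6q$ of them are wide. By Theorem 11, at least $(1-1/s)q$ clauses are covered. Each accounts for at least $(1-1/s)k$ connections into its own attached neurons. □

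**Corollary 13.** *Let $0\le\alpha\le1$, and let an admissible network for a design program have at most $(1+\alpha)q$ hidden neurons. Then at least $(1-\alpha-2/s)q$ clauses can be assigned distinct neurons so that, for each such clause, at least $(1-1/s)k$ atoms of its body occur among the first $k$ entries of its neuron's list.*

**Proof:** Let $n_1$ covered clauses have exactly one attached neuron, and let $n_2$ have more than one. Then $n_1+n_2\ge(1-1/s)q$ and $n_1+2n_2\le(1+\alpha)q$. Hence $n_1\ge(1-\alpha-2/s)q$.

Consider one of these $n_1$ clauses and its neuron. If the field has at most $k$ entries, the conclusion follows because the clause is covered. Otherwise, the first $k$ entries lie in the field, and at most $t\le k/s$ of them are outside the body. □

**Remark 1.** Corollary 13 does not depend on how the network was obtained. However it was initialized or trained, an admissible network of nearly minimum size reveals almost all of a design program to a very simple extraction rule: keep the $k$ largest weights, in magnitude, of each hidden neuron.

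The next example shows that Theorem 11 needs a bound on the number of wide neurons. A larger polynomial factor is enough to detach every neuron from the clauses.

**Example 14.** In Example 2, let $E$ consist of the atoms $(0,y,n)$ with $y\in\mathbb F$ and $n\le s^{155}$. It has $t$ elements and meets each body in $s^{155}$ of them. For a clause $C$, put
$$m(X)=|X\cap C|+(k+1)|X\cap E|.$$
The body is satisfied exactly when $k+1$ divides $m(X)$. Its indicator is therefore
$$\sum_{i=0}^{t}\Big([\,m(X)\ge i(k+1)\,]-[\,m(X)\ge i(k+1)+1\,]\Big).$$
Summing over the clauses gives an admissible network with $2(t+1)q$ threshold neurons and output weights $\pm1$. Every list begins with $E$, so no neuron is attached to any clause.

The lower bound also depends on the shape of the activation function. Monotonicity alone would not suffice.

**Example 15.** Take $n=\lfloor s/\log_2(k+1)\rfloor$ clauses $C_0,\dots,C_{n-1}$ and put $m(X)=\sum_i(k+1)^i|X\cap C_i|$. Then $0\le m(X)<2^s$, and $m(X)$ determines whether one of these bodies is satisfied. Every Boolean function on this range is a difference of two nondecreasing functions with values in $[0,2^s]$. Two neurons with specially chosen monotone activations in $[0,1]$, and with output weights $\pm2^s$, thus handle all $n$ clauses. With such activations, $2\lceil q/n\rceil=o(q)$ hidden neurons suffice.

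## 5. Future Work and Conclusion

The main remaining restriction is the bound on the output weights relative to the margin. Removing it for the programs of Example 2 would give, for every constant $d$, a polynomial-time function of $r$ variables that needs $\Omega(r^d)$ gates in unrestricted threshold circuits of depth two. This is far beyond [12] and, to our knowledge, beyond the bounds proved since. The same question for random programs may be more accessible.

We do not know whether design programs need exactly $q$ hidden neurons, or how far the range $q\le2^{r^{1/225}}$ extends. Our proof uses long bodies, and its constants make it an asymptotic result only. It does not cover networks with several hidden layers, or recurrent networks that take several steps to compute one application of $T_{\mathcal P}$.

We have shown that, among admissible single hidden layer networks, no translation can improve on C-IL²P by a constant factor in the worst case, either in neurons or in connections. On the programs that establish this, every nearly smallest network stores almost every clause in a neuron of its own.
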